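# ON THE OPTIMAL KERNEL FOR HIGH DIMENSIONAL NON-GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the clustering of $n$ vectors $x=\mu_a+(I_p+E_a)^{1/2}z\in\mathbb R^p$, $a\in\{1,2\}$, for $n,p$ large and comparable, $\|\mu_a\|=O(1)$ and $\|E_a\|=O(p^{-1/4})$. The means are delocalized, and the i.i.d. entries of $z$ have a known, smooth, even density that satisfies a log-Sobolev inequality. Let $J$ be its Fisher information, and let $\Delta_1,\Delta_2$ measure the differences in means and in off-diagonal covariances. We prove that the worst-case threshold for clustering better than chance is
$$\frac np\Big(J^2\Delta_1^2+\frac{(1+J)^2}{8}\Delta_2^2\Big)=1 .$$
Above it, the dominant eigenvector of an explicit *score kernel* matrix succeeds. At or below it, there is a prior on the parameters under which *every* method fails. When the difference in coordinate variances is negligible, centered spectral clustering with quadratic inner-product kernels has the threshold obtained by setting $J=1$. These kernels are therefore optimal only for Gaussian data, and may need an arbitrarily large factor more samples than necessary.

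***Index Terms***— High dimensional statistics, kernel methods, Fisher information, random matrix theory, lower bounds.

## 1. INTRODUCTION

When the dimension of the data is comparable to their number, spectral clustering undergoes a phase transition whose location depends on the kernel. It is then natural to ask which kernel is best, and whether some other method could do better.

Building on [2, 3], Liao and Couillet [1] examined the matrices $\{\delta_{i\ne j}f(x_i^{\mathsf T}x_j/\sqrt p)/\sqrt p\}$ for two classes that differ in means and covariances. They concluded that quadratic functions $f$ discriminate best, for Gaussian and non-Gaussian data alike. The case of a pure difference in means was pursued in [4]. These works compare inner-product kernels with one another. Lower bounds for all methods were obtained in [5, 6] for isotropic Gaussian mixtures, and compared with kernel methods in [7].

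For a low-rank signal in non-Gaussian noise, applying the score function entrywise is known to improve on PCA by a Fisher information factor [8, 9, 10]. This accounts for the term $J^2\Delta_1^2$ above. The covariance difference in [1] is of another kind: it may have full rank, with about $p^2/2$ unknown entries, and it multiplies the noise. To our knowledge, its threshold for non-Gaussian data was not known.

In this article we find that threshold, for smooth even densities satisfying a log-Sobolev inequality and for delocalized means. The optimal kernel uses both the data and their scores. Transforming the coordinates and then applying a quadratic kernel is not enough: the efficiency for covariances is then at most $(1+\sqrt J)^2/4$, against the optimum $(1+J)/2$.

Our kernel is a reweighted Fisher kernel [11], built on the score matrix familiar from source separation [12]. The addition of two squared signal strengths parallels the contextual block model [13] and other two-view models [14]. Neither the kernel matrix nor the likelihood here is covered by those works, and most of the article is devoted to these two objects.

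*Notations:* $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\langle A,B\rangle=\operatorname{tr}(AB^{\mathsf T})$, and $\operatorname{off}(A)$ is $A$ with its diagonal set to zero. Scalar functions act entrywise on vectors. The constant $C$ does not depend on $p$.

## 2. SYSTEM MODEL AND PRELIMINARIES

### 2.1. Basic settings

Let the labels $y_1,\dots,y_n$ be independent uniform signs (in [1] the class sizes are instead fixed at $n/2$). We observe
$$x_i=\mu_a+(I_p+E_a)^{1/2}z_i,\qquad a=1\text{ if }y_i=1,\quad a=2\text{ if }y_i=-1, \tag{1}$$
where the $z_i\in\mathbb R^p$ have i.i.d. entries of density $\rho$, independent of the labels. The vectors $\mu_a$ and the symmetric matrices $E_a$ are unknown.

**Assumption 1** (Growth rates). *As $n\to\infty$,*

1. $p/n\to c\in(0,\infty)$;
2. $\|\mu_a\|=O(1)$, $\|\mu_a\|_\infty\to0$, $\|E_a\|=O(p^{-1/4})$ *and* $|\operatorname{tr}E_a|=O(\sqrt p)$;
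3. $\frac14\|\mu_1-\mu_2\|^2\to\Delta_1$ *and* $\frac1{4\sqrt p}\|\operatorname{off}(E_1-E_2)\|_F^2\to\Delta_2$.

These are the rates of [1], with the additional requirement $\|\mu_a\|_\infty\to0$.

**Assumption 2** (Noise). *The density $\rho=e^{-V}$ is even, has unit variance and satisfies a log-Sobolev inequality. The score $\psi=V'$ is $C^3$, with $\psi',\psi'',\psi'''$ bounded.*

The Fisher information is $J=\mathbb E\psi^2=\mathbb E\psi'$, where scalar expectations are under $\rho$. Since $\mathbb E[z\psi]=1$, we have $J\ge1$, with equality only for the Gaussian law.

For example, take a uniform sign times $\sqrt{1-s^2}$, plus an independent $\mathcal N(0,s^2)$ variable. Here $V$ is a bounded perturbation of a strongly convex function, Assumption 2 holds, and $J\sim s^{-2}$ as $s\to0$.

### 2.2. The score kernel framework

Let $g_0,g_1,g_2$ be nonzero odd $C^2$ functions with bounded first and second derivatives. With $N=p(p-1)/2$, define the features
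$$u(x)=\frac{g_0(x)}{\sqrt{\mathbb Eg_0^2}}\in\mathbb R^p,\qquad 
\phi(x)=\frac1\varsigma\big\{g_1(x_k)g_2(x_l)+g_1(x_l)g_2(x_k)\big\}_{k<l}\in\mathbb R^N,$$
where $\varsigma^2=2\,\mathbb Eg_1^2\,\mathbb Eg_2^2+2(\mathbb Eg_1g_2)^2$. By oddness, $(u(z),\phi(z))$ is centered with identity covariance.

For an angle $\vartheta\in(0,\pi/2)$ we consider
$$K=\Big\{\frac\gamma n\,u(x_i)^{\mathsf T}u(x_j)+\delta_{i\ne j}\frac{\phi(x_i)^{\mathsf T}\phi(x_j)}{\sqrt{nN}}\Big\}_{i,j=1}^n,\qquad \gamma=\frac{\tan\vartheta}{\sqrt c+\sin\vartheta}. \tag{2}$$
The weight $\gamma$ takes every positive value. Forming $K$ costs $O(n^2p)$ operations, because
$$\varsigma^2\phi(x)^{\mathsf T}\phi(x')=Q_{11}Q_{22}+Q_{12}Q_{21}-2q(x)^{\mathsf T}q(x'), \tag{3}$$
with $Q_{rs}=g_r(x)^{\mathsf T}g_s(x')$ and $q=g_1g_2$.

The three functions will matter through two efficiencies,
$$\kappa_1=\frac{(\mathbb Eg_0')^2}{\mathbb Eg_0^2},\qquad 
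\kappa_2=\frac{\big(\mathbb Eg_1'\,\mathbb E[zg_2]+\mathbb E[zg_1]\,\mathbb Eg_2'\big)^2}{\varsigma^2},$$
and the corresponding signal strengths
$$\lambda_1=\frac{\kappa_1\Delta_1}{\sqrt c},\qquad\lambda_2=\frac{\kappa_2\Delta_2}{\sqrt{2c}}.$$
The *score kernel* is the choice $g_0=g_1=\psi$, $g_2(x)=x$. It has $\kappa_1=J$ and $\kappa_2=(1+J)/2$.

## 3. MAIN RESULTS

Let $\hat v$ maximize $v^{\mathsf T}Kv$ over unit vectors orthogonal to $\mathbf 1_n$. On $(0,1/\gamma)$ define
$$\zeta(m)=\frac1m+m+\frac{c\gamma}{1-\gamma m},\qquad F(m)=\frac1m-\lambda_2-\frac{\sqrt c\,\lambda_1\gamma}{1-\gamma m}.$$
The function $\zeta$ is strictly convex, with minimum $t_*$ at $m_*=\cos\vartheta$. The function $F$ is strictly decreasing, and $m_*F(m_*)=1-\lambda_1\sin\vartheta-\lambda_2\cos\vartheta$.

**Theorem 1** (Phase transition of $K$). *Let Assumptions 1–2 hold. If $\lambda_1\sin\vartheta+\lambda_2\cos\vartheta>1$, then, in probability,*
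$$\frac{(\hat v^{\mathsf T}y)^2}{n}\to\alpha=\frac{\zeta'(m_0)}{F'(m_0)}>0,$$
*where $m_0$ is the zero of $F$ in $(0,m_*)$. Otherwise $(\hat v^{\mathsf T}y)^2/n\to0$ in probability, and the same holds for any fixed number of leading eigenvectors of $K$ compressed to $\mathbf 1_n^\perp$.*

A positive $\alpha$ yields labels better than chance. Indeed, put $L=2/\sqrt\alpha$ and draw independent signs $\hat y_i$ with mean $\sqrt n\hat v_i/L$ if $\sqrt n|\hat v_i|\le L$, and mean zero otherwise. The discarded coordinates contribute at most $1/L$ to $|\hat v^{\mathsf T}y|/\sqrt n$, so $|\hat y^{\mathsf T}y|/n\ge\alpha/4-o_P(1)$.

Some angle succeeds if and only if $\lambda_1^2+\lambda_2^2>1$, and this angle can be chosen from $\lambda_1,\lambda_2$ alone. For the score kernel the condition reads
$$\mathrm{SNR}:=\frac1c\Big(J^2\Delta_1^2+\frac{(1+J)^2}8\Delta_2^2\Big)>1 .$$
Our second result shows that nothing improves on it.

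**Theorem 2** (Lower bound for all methods). *Let Assumption 2 hold, $p/n\to c$, and let $\Delta_1,\Delta_2\ge0$ satisfy $\mathrm{SNR}\le1$. There are random parameters $(\mu_a,E_a)$, independent of the labels and the noise, which almost surely satisfy Assumption 1 and $\|\operatorname{diag}(E_1-E_2)\|_F\to0$, such that*
$$\mathbb E\,\frac{(v^{\mathsf T}y)^2}{n}\to0$$
*for every unit-vector estimator $v=v(x_1,\dots,x_n)$.*

The estimator may know $\rho$ and the prior, and its running time is unrestricted. We can now locate the kernels recommended in [1].

**Corollary 1** (Quadratic inner-product kernels). *Let Assumptions 1–2 hold, with $\|\operatorname{diag}(E_1-E_2)\|_F=o(p^{1/4})$. Let $f(x)=a_1x+a_2(x^2-1)/\sqrt2$, $a_1,a_2>0$. Then the conclusions of Theorem 1 hold for $\{\delta_{i\ne j}f(x_i^{\mathsf T}x_j/\sqrt p)/\sqrt p\}$, with $\kappa_1=\kappa_2=1$ and $\gamma=a_1/(a_2\sqrt c)$. In particular, some such $f$ succeeds if and only if $(\Delta_1^2+\Delta_2^2/2)/c>1$.*

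The choice $g_1=g_2=g$ in (2) amounts to transforming the coordinates before using a quadratic kernel. Integration by parts gives
$$\sqrt{\kappa_2}=\frac{|\mathbb E[g\psi]\,\mathbb E[gz]|}{\mathbb Eg^2}\le\frac{1+\sqrt J}2,$$
since the operator $\frac12(\psi\otimes z+z\otimes\psi)$ on $L^2(\rho)$ has eigenvalues $(1\pm\sqrt J)/2$. Equality holds for $g=\psi+\sqrt Jz$, a transformation of the type found in [10]. This falls short of $(1+J)/2$ by $(\sqrt J-1)^2/4$, as summarized in Table 1.

**Table 1.** Number of samples at the threshold when only the off-diagonal covariances differ.

| Method | Critical $n/p$ |
|---|---|
| Quadratic inner-product kernel | $2/\Delta_2^2$ |
| Best kernel (2) with $g_1=g_2$ | $32/\big((1+\sqrt J)^4\Delta_2^2\big)$ |
| Score kernel | $8/\big((1+J)^2\Delta_2^2\big)$ |
| Any method, in the worst case | $8/\big((1+J)^2\Delta_2^2\big)$ |

## 4. PROOFS

### 4.1. Tools

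For deterministic $v$, we write $X\prec v$, or $X=O_\prec(v)$, if $\|X\|_{L^r}\le C_{r,\epsilon}p^\epsilon v$ for all $r\ge1$ and $\epsilon>0$. This relation is stable under products and under maxima of polynomially many terms. An event is *overwhelming* if it fails with probability $O(p^{-D})$ for every $D$. By $O_F(v)$ we mean a matrix of Frobenius norm $O(v)$.

The log-Sobolev inequality holds with a dimension-free constant for $z$ and for its affine images of bounded operator norm. It implies that Lipschitz functions are sub-Gaussian, and that [15, 16]
$$\|f-\mathbb Ef\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla f\|\,\big\|_{L^r}\quad(r\ge2),\qquad \mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{C\|\nabla f\|^2}. \tag{4}$$
The case $r=2$ is the Poincaré inequality. Suppose that $\|\nabla f\|\le\Lambda$ pointwise, where $\Lambda$ is $L$-Lipschitz and $\mathbb E\Lambda^2=O(1)$. Then the second inequality gives
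$$\mathbb Ee^{r(f-\mathbb Ef)}=O(1)\quad\text{for each fixed }r\text{ with }|r|\le 1/(CL). \tag{5}$$

**Lemma 1.** *Let $g,\tilde g$ be odd with bounded first and second derivatives. Let $x=z+\mu+Bz$ and $\tilde x=z+\mu+\tilde Bz$, with $\|\mu\|=O(1)$ and $\|B\|,\|\tilde B\|=O(p^{-1/4})$. Put $\varepsilon=p^{-1/4}+\|\mu\|_\infty$ and $\delta=g(x)-g(z)$. Then*

*(a) $\|\delta\|\prec p^{1/4}$, $\ \|\mathbb E\delta-(\mathbb Eg')\mu\|=O(\varepsilon)$ and $\|\operatorname{Cov}\delta\|=O(\varepsilon^2)$;*

*(b) $\operatorname{off}\mathbb E[g(x)\tilde g(\tilde x)^{\mathsf T}]=\operatorname{off}\big(\mathbb Eg'\,\mathbb E[z\tilde g]\,B+\mathbb E[zg]\,\mathbb E\tilde g'\,\tilde B^{\mathsf T}\big)+O_F(p^{1/4}\varepsilon)$.*

*Proof.* Let $d=\mu+Bz$. Then $\|\delta\|\le C\|d\|\prec p^{1/4}$, $\mathbb E\|d\|^2=O(\sqrt p)$ and $\mathbb Ed_k^2=O(\varepsilon^2)$. As $z+Bz$ is symmetric and $g$ is odd, $\mathbb E\delta_k=\mu_k(\mathbb Eg'+O(\varepsilon))$. For a unit vector $v$, the gradient of $v^{\mathsf T}\delta$ is
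$$(g'(x)-g'(z))\circ v+B^{\mathsf T}(g'(x)\circ v),$$
whose mean square norm is $O(\varepsilon^2)$. The Poincaré inequality completes (a).

For (b) we use Bessel's inequality in the form $\|\mathbb E[rw^{\mathsf T}]\|_F^2\le\mathbb E\|r\|^2\,\|\mathbb Eww^{\mathsf T}\|$. Write $\delta=g'(z)\circ d+r$, so that $\mathbb E\|r\|^2\le C\sum_k\mathbb Ed_k^4=O(1)$. For $k\ne l$, independence gives
$$\mathbb E[g'(z_k)d_k\tilde g(z_l)]=B_{kl}\,\mathbb Eg'\,\mathbb E[z\tilde g].$$
This evaluates $\operatorname{off}\mathbb E[\delta\tilde g(z)^{\mathsf T}]$ up to $O_F(1)$. The term $\mathbb E[g(z)\tilde\delta^{\mathsf T}]$, with $\tilde\delta=\tilde g(\tilde x)-\tilde g(z)$, is treated in the same way. Finally, $\mathbb E[g(z)\tilde g(z)^{\mathsf T}]$ is diagonal, and $\mathbb E[\delta\tilde\delta^{\mathsf T}]=O_F(p^{1/4}\varepsilon)$ by (a) and Bessel's inequality. □

The next lemma is a standard decoupling bound; see [17] for closely related estimates.

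**Lemma 2.** *Let $M,v,w$ lie between fixed powers of $p$.*

*(a) Let $Y_1,\dots,Y_n$ be i.i.d. in a separable Hilbert space, with $\|Y_i\|\prec M$ and $\|\mathbb EY_iY_i^*\|\le\Lambda$. For every $\epsilon>0$, the bound $\|[Y_1,\dots,Y_n]\|\le C\sqrt{n\Lambda}+p^\epsilon M$ is overwhelming.*

*(b) If $k(z,z')\prec v$ for independent $z,z'$, and the integral operator of $k$ on $L^2(\rho^{\otimes p})$ has norm at most $w$, then $\|\{\delta_{i\ne j}k(z_i,z_j)\}\|\prec nw+\sqrt n\,v$.*

*Proof.* Oliveira [18, Lemma 1] shows, in any separable Hilbert space, that $\|Y_i\|\le M$ and $\|\mathbb EY_iY_i^*\|\le1$ imply
$$\mathbb P\Big(\Big\|\frac1n\sum_iY_iY_i^*-\mathbb EY_1Y_1^*\Big\|\ge t\Big)\le4n^2e^{-nt^2/(16M^2+8M^2t)}.$$
Truncation and rescaling give (a).

For (b), truncate $k$ at level $p^\epsilon v$. This changes the operator by $O(p^{-D})$ and, on an overwhelming event, leaves the matrix unchanged. A matrix with zero diagonal is four times the average, over subsets $S$, of its $S\times S^c$ block, so it suffices to bound one block.

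By (a), the Gram matrix of the functions $k(\cdot,z_j)$, $j\notin S$, has norm $\prec nw^2+v^2$. Given these $z_j$, the rows of the block are i.i.d., have this Gram matrix as second moment, and have norm at most $p^\epsilon\sqrt n\,v$. A second use of (a) concludes, the exceptional events being negligible in every $L^r$. □

### 4.2. Proof of Theorem 1

Let $U=[u(z_1),\dots,u(z_n)]$, $W=\{\delta_{i\ne j}\phi(z_i)^{\mathsf T}\phi(z_j)/\sqrt{nN}\}$ and $K_N=\gamma U^{\mathsf T}U/n+W$. Since $U$ has i.i.d. centered sub-Gaussian entries, $\|U\|\le C\sqrt n$ overwhelmingly. We may assume $\mathbb Eg_0'\ge0$.

**Step 1: an information-plus-noise equivalent.** Put $\mu=(\mu_1-\mu_2)/2$ and
$$\tilde K=\frac\gamma n(U+\sqrt{\kappa_1}\mu y^{\mathsf T})^{\mathsf T}(U+\sqrt{\kappa_1}\mu y^{\mathsf T})+W+\frac{\lambda_2}nyy^{\mathsf T}.$$
We claim that the compression of $K-\tilde K$ to $\mathbf 1_n^\perp$ has norm $o_P(1)$.

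In class $a$, Lemma 1(a) shows that $u(x)-u(z)$ has mean $\sqrt{\kappa_1}\mu_a+o(1)$, covariance $o(1)$ and norm $\prec p^{1/4}$. By Lemma 2(a), the matrix of these centered differences has norm $o_P(\sqrt n)$. The common mean $(\mu_1+\mu_2)/2$ disappears on $\mathbf 1_n^\perp$. This settles the first term.

Let $\bar\phi_a$ be the mean of $\phi(x)$ in class $a$. Since $(I_p+E_a)^{1/2}-I_p=E_a/2+O_F(1)$, Lemma 1(b) gives
$$\bar\phi_a=\pm\sqrt{\kappa_2}\,\{[E_a]_{kl}\}_{k<l}+o(p^{1/4}),$$
with the same sign for both classes. Moreover $\|\operatorname{Cov}\phi(x)\|=O(1)$. Indeed, by the Poincaré inequality,
$$\operatorname{Var}\big(g_1(x)^{\mathsf T}Hg_2(x)\big)\le C\sum_{r=1,2}\mathbb E\|Hg_r(x)\|^2\le C\|H\|_F^2$$
for symmetric $H$. Hence, for $x,x'$ in classes $a,a'$, the kernel
$$k(z,z')=\phi(x)^{\mathsf T}\phi(x')-\bar\phi_a^{\mathsf T}\bar\phi_{a'}-\phi(z)^{\mathsf T}\phi(z')$$
has operator norm $O(p^{1/4})$.

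To bound its values, note that $v^{\mathsf T}g_s(x')$ has mean and Lipschitz constant $O(\|v\|)$. So $Q_{rs}\prec\sqrt p$, and replacing $(x,x')$ by $(z,z')$ changes $Q_{rs}$ by $O_\prec(p^{1/4})$. Also $\|q(x)\|\prec\sqrt p$ and $\|q(x)-q(z)\|\prec p^{1/4}$. By (3), $k\prec p^{3/4}$.

Lemma 2(b), applied to each pair of classes, shows that $k$ contributes $O_\prec(p^{-1/4})$ to $K$. On $\mathbf 1_n^\perp$, the terms $\bar\phi_a^{\mathsf T}\bar\phi_{a'}$ contribute
$$\frac{\|\bar\phi_1-\bar\phi_2\|^2}{4\sqrt{nN}}\,yy^{\mathsf T}+o(1)=\frac{\lambda_2}nyy^{\mathsf T}+o(1).$$
This proves the claim. The same lemma, with $v=p$ and $w=1$, gives $\|W\|\prec1$.

**Step 2: adding one sample.** Define
$$H(t)=\begin{bmatrix}I_p/\gamma&-U/\sqrt n\\-U^{\mathsf T}/\sqrt n&tI_n-W\end{bmatrix}.$$
By the Schur complement, $H(t)\succ0$ if and only if $t>\lambda_{\max}(K_N)$. Let $H_j$ be the leading principal submatrix of size $p+j$. Then $H_{j+1}$ is obtained by bordering $H_j$ with the column $-h_j$ and the diagonal entry $t$, where
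$$h_j=\Big(\frac{u(z_{j+1})}{\sqrt n},\ \Big\{\frac{\phi(z_i)^{\mathsf T}\phi(z_{j+1})}{\sqrt{nN}}\Big\}_{i\le j}\Big).$$

Write $\mathbb E_j$ for expectation given $z_1,\dots,z_j$, and $\Sigma_j=\mathbb E_jh_jh_j^{\mathsf T}$. For every matrix $M$ determined by $z_1,\dots,z_j$ with $\|M\|\le1$,
$$\|n\Sigma_j-I\|\prec n^{-1/2},\qquad \|Mh_j\|-\sqrt{\operatorname{tr}M\Sigma_jM^{\mathsf T}}\prec n^{-1/2}. \tag{6}$$

For the first bound, isotropy gives $n\Sigma_j=I_p\oplus\{\phi(z_i)^{\mathsf T}\phi(z_{i'})/N\}_{i,i'\le j}$. The off-diagonal part of the second block is a submatrix of $\sqrt{n/N}\,W$. Its diagonal entries are $1+O_\prec(p^{-1/2})$ by (3).

For the second bound, differentiate (3) in $z_{j+1}$. Each product $QQ$ yields terms
$$\operatorname{diag}(Q)\,[g_r(z_1),\dots,g_r(z_j)]^{\mathsf T}\operatorname{diag}(g_s'(z_{j+1})),$$
of norm $\prec\sqrt p\cdot\sqrt p$. The last term of (3) yields a matrix of Frobenius norm $\prec p$. The Jacobian of $h_j$ therefore has norm $\prec n^{-1/2}$. Now apply (4) conditionally to $\|Mh_j\|$, and use $0\le(\mathbb E_jf^2)^{1/2}-\mathbb E_jf\le(\operatorname{Var}_jf)^{1/2}$.

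**Step 3: the noise has no outlier on the right.** We show that $\lambda_{\max}(K_N)\le t_*+o_P(1)$. The argument adapts the barrier method of [19], with regularizing shifts as in [20].

Take $t=t_*$, $m=m_*$ and a fixed $\epsilon>0$. We construct shifts $\tau_j$, determined by $z_1,\dots,z_j$, such that
$$G_j=(H_j+\tau_jI)^{-1}\succ0,\qquad \operatorname{tr}G_j^2\le n^{5/4}.$$
Start with $\tau_0=\epsilon-m$. At step $j$, stop if the pivot $\pi_j=t+\tau_j-h_j^{\mathsf T}G_jh_j$ is less than $1/m$. Otherwise $H_{j+1}+\tau_jI\succ0$, and we set $\tau_{j+1}=\tau_j+m/n+s_j$. Here $s_j\ge0$ is the least value for which $\operatorname{tr}G_{j+1}^2\le n^{5/4}$.

The trace of the inverse changes in three ways.

- Bordering adds a positive rank-one matrix to $G_j\oplus0$, of trace $(1+\|G_jh_j\|^2)/\pi_j\le m(1+\|G_jh_j\|^2)$.
- The shift by $m/n$ lowers each eigenvalue $\ell$ of the inverse by $\frac mn\ell^2/(1+\frac mn\ell)$, an increasing function of $\ell$. Since $\|G_j\|\le n^{5/8}$, the trace falls by at least $\frac mn\operatorname{tr}G_j^2-Cn^{-1/8}$.
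- The shift by $s_j$ lowers the trace by at least $n^{5/4}s_j$.

Thus $\varphi_j=\operatorname{tr}G_j/n$ satisfies
$$\varphi_{j+1}\le\varphi_j+\frac mn\big(1+X_j+Cn^{-1/8}\big)-n^{1/4}s_j,\qquad X_j=\|G_jh_j\|^2-\frac1n\operatorname{tr}G_j^2 .$$
Set $X_j=0$ once the construction has stopped. By (6), $X_j\prec n^{1/4}$ and $\mathbb E_jX_j\prec n^{-1/4}$. Doob's $L^2$ inequality then gives $\max_j\frac1n|\sum_{i<j}X_i|=o_P(1)$. Uniformly up to the stopping time,
$$0\le\varphi_j\le\varphi_0+\frac{mj}n-n^{1/4}\sum_{i<j}s_i+o_P(1).$$

In particular $\sum s_i=o_P(1)$ and the $\varphi_j$ are bounded. Applying (6) to $n^{-5/16}G_j^{1/2}$ gives $h_j^{\mathsf T}G_jh_j\le\varphi_j+o_P(1)$, uniformly in $j$. Since $\varphi_0\le c\gamma/(1-\gamma m)+o(1)$ and $t=\zeta(m)$,
$$\pi_j\ge t+\epsilon-m-\varphi_0-o_P(1)\ge\frac1m+\epsilon-o_P(1).$$
So, with probability tending to one, the construction never stops and $H(t_*)+2\epsilon I\succ0$. Taking the Schur complement and using $\|U\|\le C\sqrt n$ gives $\lambda_{\max}(K_N)\le t_*+C\epsilon$, as required.

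**Step 4: the resolvent.** Fix $t>t_*$. By Step 3 and block inversion, $G=H(t)^{-1}$ is positive and bounded with probability tending to one. We work on this event. Let $G_{11},G_{12},G_{21},G_{22}$ be the blocks of $G$, and put $m_1=\operatorname{tr}G_{11}/p$ and $m_2=\operatorname{tr}G_{22}/n$.

Remove sample $i$, and call the resulting inverse $G^{(i)}$ and the border vector $h$. By interlacing, $G^{(i)}$ is also bounded, and it differs from the corresponding submatrix of $G$ by a bounded rank-one matrix. Let $\Pi$ project on the first $p$ coordinates. We apply (6), using exchangeability, to the square roots of the positive and negative parts of $G^{(i)}$ and $\Pi G^{(i)}+G^{(i)}\Pi$. These matrices are set to zero unless $0\prec G^{(i)}\preceq CI$, an event independent of $z_i$. Uniformly in $i$, we obtain
$$h^{\mathsf T}G^{(i)}h=cm_1+m_2+o_P(1),\qquad h^{\mathsf T}\Pi G^{(i)}h=cm_1+o_P(1).$$

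The diagonal entry of $G$ for sample $i$ is $(t-h^{\mathsf T}G^{(i)}h)^{-1}$. The rest of its column is this entry times $G^{(i)}h$. Averaging the diagonal entries, and taking the trace of $G_{11}/\gamma-UG_{21}/\sqrt n=I_p$, we get
$$\frac1{m_2}=t-cm_1-m_2+o_P(1),\qquad m_1\Big(\frac1\gamma-m_2\Big)=1+o_P(1).$$
Hence $\zeta(m_2)=t+o_P(1)$.

The equation $\zeta(m)=t$ has two roots, separated by $m_*$. The function $m_2$ is Lipschitz on $[t,\infty)$ and is small for large arguments. Following it along a finite grid shows that $m_2\to m(t)$, the root in $(0,m_*)$, and $m_1\to\gamma/(1-\gamma m(t))$.

It also follows that, for each fixed $k$, the $k$-th largest eigenvalue of $K_N$ tends to $t_*$. Indeed, if it stayed below $t_*-\epsilon$ with non-vanishing probability, then $m(t)=\lim\frac1n\operatorname{tr}(t-K_N)^{-1}$ would be $\epsilon^{-2}$-Lipschitz on $(t_*,\infty)$. This contradicts $\zeta'(m_*)=0$.

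**Step 5: the isolated eigenvalue.** Put $\hat\mu=\mu/\|\mu\|$. If $\Delta_1=0$, drop $\mu$ from $\tilde K$ at a cost $o_P(1)$ and take $\hat\mu=\mathbf 1_p/\sqrt p$. In both cases $\|\hat\mu\|_\infty\to0$. Let
$$\mathsf V=\begin{bmatrix}\hat\mu&0\\0&y/\sqrt n\end{bmatrix},\qquad e=\begin{bmatrix}0\\\mathbf 1_n/\sqrt n\end{bmatrix}.$$
We claim that
$$\mathsf V^{\mathsf T}G\mathsf V=\operatorname{diag}(m_1,m_2)+o_P(1),\qquad \mathsf V^{\mathsf T}Ge=O_P(p^{-1/2}).$$

For the entries involving $y$, this is a variance computation, because $y$ consists of independent signs and is independent of $G$. For the others, note that a signed permutation $R$ of the coordinates preserves the law of the $z_i$, maps $U$ to $RU$ and leaves $W$ unchanged. We may therefore replace $\hat\mu$ by $R\hat\mu$ with $R$ uniform. Given $G$, the form $(R\hat\mu)^{\mathsf T}G_{11}R\hat\mu$ has mean $m_1$ and variance $O(\|\hat\mu\|_\infty^2)$. The form $(R\hat\mu)^{\mathsf T}G_{12}\mathbf 1_n/\sqrt n$ has second moment $O(1/p)$. This proves the claim.

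The inverse of $H(t)$ compressed to $e^\perp$ is $G-Gee^{\mathsf T}G/(e^{\mathsf T}Ge)$. As $1/(e^{\mathsf T}Ge)\le\|H(t)\|\prec1$, the correction has a negligible effect on $\mathsf V^{\mathsf T}G\mathsf V$.

For $\eta\in\mathbb R$, let $L_n(\eta)$ be the largest eigenvalue of $\tilde K+\eta yy^{\mathsf T}/n$ compressed to $\mathbf 1_n^\perp$. Then $L_n(\eta)<t$ if and only if
$$H(t)-\mathsf V\mathsf P\mathsf V^{\mathsf T}\succ0\ \text{ on }e^\perp,\qquad 
\mathsf P=\begin{bmatrix}0&\sqrt{\kappa_1}\|\mu\|\\\sqrt{\kappa_1}\|\mu\|&\lambda_2+\eta\end{bmatrix}.$$
In the limit, this condition is $\operatorname{diag}(1/m_1,1/m_2)\succ\mathsf P$, that is, $F(m(t))>\eta$. By interlacing and Step 4, any fixed number of leading eigenvalues of the compressed matrix are at least $t_*-o_P(1)$. Therefore
$$L_n(\eta)\to L(\eta)=\zeta\big(\sup\{m\le m_*:F(m)>\eta\}\big)\quad\text{in probability}.$$

The function $L$ is differentiable at $0$. Its derivative is $\zeta'(m_0)/F'(m_0)$ if $F(m_*)<0$, and $0$ otherwise. By Step 1, for either sign of $\eta$,
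$$\eta\,\frac{(\hat v^{\mathsf T}y)^2}n\le L_n(\eta)-L_n(0)+o_P(1).$$
Letting $n\to\infty$ and then $\eta\to0$ proves the limit. When $F(m_*)\ge0$, each of the leading eigenvectors has Rayleigh quotient $t_*+o_P(1)$, so the same inequality applies to it. □

### 4.3. Proof of Corollary 1

Take $g_0=g_1=g_2=\mathrm{id}$, and let $r(x)=\{x_k^2-1\}_{k=1}^p$. By (3),
$$(x^{\mathsf T}x')^2-p=2\phi(x)^{\mathsf T}\phi(x')+r(x)^{\mathsf T}r(x')+(\|x\|^2-p)+(\|x'\|^2-p).$$
In the kernel matrix these terms are divided by $p^{3/2}$. The last two vanish on $\mathbf 1_n^\perp$, up to a diagonal matrix of norm $o_P(1)$.

The vector $r(x)$ has norm $\prec\sqrt p$ and, by the Poincaré inequality, bounded covariance. Its two class means differ by $o(p^{1/4})$. By Lemma 2(a), $\|\sum_iv_ir(x_i)\|=o_P(p^{3/4})$ uniformly over unit $v\perp\mathbf 1_n$. So the second term is negligible as well.

Finally, removing the diagonal of the linear part subtracts $a_1I_n+o_P(1)$. On $\mathbf 1_n^\perp$, the matrix thus equals (2) with $\gamma=a_1/(a_2\sqrt c)$, up to a positive factor, a multiple of the identity and an error $o_P(1)$. Step 5 tolerates such an error. □

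### 4.4. Proof of Theorem 2

In this subsection $\lambda_1,\lambda_2$ take their score-kernel values, so that $\mathrm{SNR}=\lambda_1^2+\lambda_2^2$.

**The prior.** Put $\sigma^2=\Delta_2p^{-3/2}/4$. Let $\mathcal A$ be the convex set of symmetric matrices with zero diagonal and norm at most $3\sigma\sqrt p=O(p^{-1/4})$. Draw $A$ with independent $\mathcal N(0,\sigma^2)$ entries above the diagonal, conditioned on $A\in\mathcal A$, an event of probability tending to one. Independently, draw $\mu$ uniformly from $\{\pm\sqrt{\Delta_1/p}\}^p$. The data are
$$x_i=y_i\mu+(I_p-y_iA)^{-1}z_i .$$
This is (1) with $E_{1,2}=(I_p\mp A)^{-2}-I_p=\pm2A+3A^2\pm4A^3+\cdots$. Assumption 1 holds almost surely, and $\|\operatorname{diag}(E_1-E_2)\|_F=O(p^{-1/4})$.

The law of $A$ is symmetric and strongly log-concave. Hence, for an independent copy $A'$ and any function $f$ that is $L$-Lipschitz in Frobenius norm,
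$$\log\mathbb Ee^{f(A,A')}\le\mathbb Ef(A,A')+C\sigma^2L^2. \tag{7}$$

**A reference measure.** Let
$$\rho_A(x)=\det(I_p-A)\prod_k\rho([x-Ax]_k)$$
be the density of $(I_p-A)^{-1}z$, and let $\bar\rho=\mathbb E\rho_A$. The product density $\rho_0$ is not a suitable reference, because mixing the coordinates alters their marginals by an amount that a single sample can detect. We use the clipped average
$$Q=\min\big\{\max\{\bar\rho,\rho_0/p\},\,p\rho_0\big\},\qquad\int Q\le1+\frac1p .$$
For $A,A'\in\mathcal A$ and $u\in\mathbb R^p$ with $\|u\|_\infty\le2\sqrt{\Delta_1/p}$, define
$$\Gamma_u(A,A')=\log\int\frac{\rho_A\,\rho_{A'}\,e^{u^{\mathsf T}\psi(x)}}{Q}\,dx .$$

**Lemma 3.** *Uniformly in $u$, the remainder $R_u=\Gamma_u-(1+J)\langle A,A'\rangle$ is $C\log p$-Lipschitz on $\mathcal A\times\mathcal A$, and $\mathbb ER_u\le J\|u\|^2/2+o(1)$.*

*Proof.* (i) *A change of measure.* Put $A_+=A+A'$, and let $\mathbb E_+$ denote expectation under $\rho_{A_+}$. With $b=Ax$ and $b'=A'x$, we have $x=z+b+b'$ under this law. Moreover
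$$\frac{\rho_A\rho_{A'}}{\rho_0}=\rho_{A_+}e^T,\qquad 
T=\log\frac{\det(I_p-A)\det(I_p-A')}{\det(I_p-A_+)}+\sum_k\omega(x_k,b_k,b_k'),$$
where, for scalars,
$$\omega(x,b,b')=V(x-b-b')-V(x-b)-V(x-b')+V(x)=bb'\int_0^1\!\!\int_0^1\psi'(x-sb-s'b')\,ds\,ds'.$$

Let $\chi(b)=\min(b^2,|b|)$, a 2-Lipschitz function. Since $\psi'$ and $\psi''$ are bounded,
$$|\partial_b\omega|\le C|b'|,\qquad|\partial_{b'}\omega|\le C|b|,\qquad|\partial_x\omega|\le C\min(|bb'|,|b|,|b'|)\le C\big(\chi(b)+\chi(b')\big).$$
Therefore
$$\|\nabla T\|\le C\big(\|\chi(Ax)\|+\|\chi(A'x)\|+p^{-1/4}\|Ax\|+p^{-1/4}\|A'x\|\big).$$
The right side is $Cp^{-1/4}$-Lipschitz. Its mean square is bounded, because $\mathbb E_+b_k^4=O(1/p)$ and likewise for $b'_k$. By (5), $T-\mathbb E_+T$ has bounded exponential moments of every fixed order. So does $u^{\mathsf T}\psi(x)$, which is Lipschitz and centered. Thus
$$w=\exp\big(T-\mathbb E_+T+u^{\mathsf T}\psi(x)\big)\quad\text{satisfies}\quad\mathbb E_+w\ge1,\quad\mathbb E_+w^2\le C. \tag{8}$$

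Let $\nu$ be the probability measure proportional to the integrand of $\Gamma_u$. Its density relative to $\rho_{A_+}$ is proportional to $w\rho_0/Q$. Since $1/p\le\rho_0/Q\le p$,
$$\mathrm{KL}(\nu\,\|\,\rho_{A_+})\le\log\mathbb E_+\Big(\frac{d\nu}{d\rho_{A_+}}\Big)^2\le\log(Cp^4). \tag{9}$$

(ii) *The gradient.* Let $D$ be symmetric with zero diagonal and $\|D\|_F=1$. The derivative of $\Gamma_u$ with respect to $A$ in direction $D$ is $\mathbb E_\nu S$, where
$$S=\psi(x-Ax)^{\mathsf T}Dx-\operatorname{tr}\big((I_p-A)^{-1}D\big).$$
We have $\|\nabla S\|\le C(\|Dx\|+\|D\psi(x-Ax)\|)$. This bound is $C$-Lipschitz and has bounded mean square under $\rho_{A_+}$. By (5), $\mathbb E_+e^{\pm r_0(S-\mathbb E_+S)}\le C$ for a fixed $r_0>0$. The entropy inequality and (9) give
$$|\mathbb E_\nu S-\mathbb E_+S|\le C\log p .$$
These uniform bounds also justify differentiating under the integral along segments.

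Under $\rho_{A_+}$ we have $x-Ax=z+Bz$ and $x=z+\tilde Bz$, where $B=A'+O_F(1)$ and $\tilde B=A+A'+O_F(1)$, both of norm $O(p^{-1/4})$. Also $\operatorname{tr}((I_p-A)^{-1}D)=\langle A,D\rangle+O(1)$. Lemma 1(b), with $g=\psi$ and $\tilde g=\mathrm{id}$, yields
$$\mathbb E_+S=\langle JA'+A+A',D\rangle-\langle A,D\rangle+O(1)=(1+J)\langle A',D\rangle+O(1).$$
By symmetry in $A$ and $A'$, the Lipschitz claim follows.

(iii) *The mean.* Let $\Gamma_u^0$ be defined like $\Gamma_u$, with $\rho_0$ in place of $Q$. The argument in (ii) applies to it, so $\Gamma_u^0$ is $Cp^{1/4}$-Lipschitz. By (8), $\Gamma_u^0\le\mathbb E_+T+C$.

Since $\psi'''$ is bounded,
$$\omega(x_k,b_k,b_k')=b_kb_k'\Big[\psi'(z_k)+\tfrac12\psi''(z_k)(b_k+b_k')\Big]+O(b_k^4+b_k'^4).$$
In every fixed $L^r$ norm, $b_k=[Az]_k+[AA_+z]_k+O(p^{-3/4})$, and similarly for $b_k'$. Expanding also the determinants, we find that $\mathbb E_+T$ is the sum of a bilinear form in $(A,A')$, a homogeneous cubic polynomial in $(A,A')$, and a remainder $O(1)$. The first two have zero mean under the prior, by independence and symmetry. So $\mathbb E\Gamma_u^0\le C$, and (7) gives
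$$\int\frac{\bar\rho^2e^{u^{\mathsf T}\psi}}{\rho_0}=\mathbb Ee^{\Gamma_u^0}\le C .$$

Now $1/Q\le1/\bar\rho+1/(p\rho_0)$. By Jensen's inequality,
$$\mathbb ER_u=\mathbb E\Gamma_u\le\log\int\frac{\bar\rho^2e^{u^{\mathsf T}\psi}}Q\le\log\Big(\int\bar\rho\,e^{u^{\mathsf T}\psi}+\frac Cp\Big).$$
Under any $\rho_A$, Lemma 1(a) gives $u^{\mathsf T}\psi(x)=u^{\mathsf T}\psi(z)+o_{L^2}(1)$, and both terms have bounded exponential moments. The last integral is therefore $\mathbb Ee^{u^{\mathsf T}\psi(z)}+o(1)=e^{J\|u\|^2/2}+o(1)$. □

**Linearizing in the mean.** Let $x=\mu+(I_p-A)^{-1}z$ and $d=(I_p-A)\mu$. Then $\|d-\mu\|$ and $\|d\|_\infty$ are $O(p^{-1/4})$, and
$$\log\frac{\rho_A(x-\mu)}{\rho_A(x)}=\sum_k\big[V(z_k+d_k)-V(z_k)\big]=\mu^{\mathsf T}\psi(z)+\frac{J\Delta_1}2+o_{L^2}(1).$$
By Lemma 1(a), this equals $\mu^{\mathsf T}\psi(x)-J\Delta_1/2+o_{L^2}(1)$, uniformly over the support of the prior.

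Write $\Theta=(y,A,\mu)$, let $P_\Theta$ be the density of the data given $\Theta$, and put
$$\tilde P_\Theta=\prod_i\rho_{y_iA}(x_i)\exp\Big(y_i\mu^{\mathsf T}\psi(x_i)-\frac{J\Delta_1}2\Big).$$
By Markov's inequality, for each $\epsilon>0$, $P_\Theta\le e^{\epsilon n}\tilde P_\Theta$ at the observed data with probability tending to one.

**The second moment.** We conclude by a conditional second moment argument, in the spirit of [6, 9]. Let $\Theta'=(y',A',\mu')$ be drawn from the posterior, and put $q=y^{\mathsf T}y'/n$ and $\bar P=\mathbb EP_\Theta$.

Relative to two independent copies of the prior, the two parameters and the data have joint density $P_\Theta P_{\Theta'}/\bar P$. This density is symmetric, so the bound just obtained also holds for $\Theta'$. Moreover, $\bar P<e^{-\epsilon n}Q^{\otimes n}$ has probability at most $e^{-\epsilon n}(1+1/p)^n\to0$. Hence, for $\delta>0$,
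$$\mathbb P(|q|\ge\delta)\le o(1)+e^{3\epsilon n}\,\mathbb E_\otimes\Big[\mathbf 1_{|q|\ge\delta}\int\frac{\tilde P_\Theta\tilde P_{\Theta'}}{Q^{\otimes n}}\Big], \tag{10}$$
where $\mathbb E_\otimes$ treats $\Theta$ and $\Theta'$ as independent.

Fix $y,y',\mu,\mu'$, and put $u_i=y_i\mu+y_i'\mu'$. The integral in (10) equals $\exp\sum_i[\Gamma_{u_i}(y_iA,y_i'A')-J\Delta_1]$. Each pair $(y_iA,y_i'A')$ has the law of $(A,A')$, and $\|u_i\|^2/2=\Delta_1+y_iy_i'\mu^{\mathsf T}\mu'$. By Lemma 3, the exponent is at most
$$nq\big(J\mu^{\mathsf T}\mu'+(1+J)\langle A,A'\rangle\big)+\mathcal R(A,A')+o(n),$$
where $\mathcal R$ is centered and $Cn\log p$-Lipschitz.

Let $r,r'>1$ be fixed conjugate exponents. By (7),
$$\log\mathbb Ee^{r'\mathcal R}\le C\sigma^2n^2\log^2p=o(n).$$
For unconditioned Gaussian matrices, $\mathbb Ee^{t\langle A,A'\rangle}=(1-4t^2\sigma^4)^{-N/2}$. Conditioning costs a factor $1+o(1)$, and $n\sigma^2\to0$. Hence, uniformly in $q$,
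$$\big(\mathbb Ee^{rnq(1+J)\langle A,A'\rangle}\big)^{1/r}\le e^{rnq^2\lambda_2^2/2+o(n)},\qquad
\mathbb Ee^{nqJ\mu^{\mathsf T}\mu'}=\cosh^p\Big(\frac{nqJ\Delta_1}p\Big)\le e^{nq^2\lambda_1^2/2+o(n)}.$$

Under $\mathbb E_\otimes$, each of the $n+1$ values of $q$ has probability at most $e^{-n(q^2/2+q^4/12)}$. By Hölder's inequality and $\lambda_1^2+\lambda_2^2\le1$, the expectation in (10) is at most
$$\exp\Big(n\Big[\frac{r-1}2-\frac{\delta^4}{12}\Big]+o(n)\Big).$$
Taking $r=1+\delta^4/12$ and $\epsilon=\delta^4/100$ shows that $q\to0$ in probability.

Finally, with $X$ the data and $v$ any unit-vector estimator,
$$\mathbb E\frac{(v^{\mathsf T}y)^2}n\le\frac1n\mathbb E\big\|\mathbb E[yy^{\mathsf T}\mid X]\big\|_F\le(\mathbb Eq^2)^{1/2}\to0 .\qquad\square$$

## 5. CONCLUDING REMARKS

The insensitivity of inner-product kernels to the law of the data, emphasized in [1], has a cost that can be stated exactly. Under Assumptions 1–2, quadratic inner-product kernels need $J^2$ times more samples than the worst-case optimum to separate means, and $(1+J)^2/4$ times more to separate off-diagonal covariances. The score kernel recovers this whole loss at the same order of computational cost, and no method recovers more.

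The lower bound is a worst-case statement, and structured differences, such as sparse or diagonal ones, can be easier. Our comparison covers quadratic inner-product kernels with positive coefficients, which [1] identifies as the best in their family; we have not reproved that identification. We have also not determined the least classification error above the threshold. Extensions to skewed or heavy-tailed densities, and to a score estimated from the data, remain open.
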